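# Learning Inside the Stable Set: Sharp Load Thresholds for Multi-user Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ users shares $K$ channels of unknown, user-dependent quality. They want a stable configuration, in which no two users would swap and no user would move to a vacant channel. We ask how many of the first $T$ slots they must spend outside the set of stable configurations. Known algorithms give $O(\log T)$. For networks with independent uniform means, we show that this order is optimal above a sharp threshold, $K-N=e^{-1}\ln N$, and is not optimal below it. The optimal order, in a local minimax sense, is then $\log\log T$ down to a second threshold $e^{-1}\ln\ln N$, then $\log\log\log T$ down to $e^{-1}\ln\ln\ln N$, and so on. One distributed algorithm attains all these rates, even when its signalling counts as instability.

## I. Introduction

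A user can learn the quality of a channel only by transmitting in it. If the network aims at one optimal configuration, exploration means leaving the target. If it aims at stability, many configurations are acceptable, and time spent in one may supply the evidence that another is stable. This paper determines how much learning can be done in this way.

### A. Stable channel allocation

Avner and Mannor [1] propose stable marriage configurations (SMCs) as the goal of a cognitive radio network with heterogeneous users. Their experiments draw the mean rewards independently and uniformly, and they report hundreds of SMCs in one network of 15 users. Their analysis concerns eventual convergence to an SMC. We keep their reward model, sensing model and random networks, and study the total time spent outside the stable set.

### B. Multi-armed bandits

Logarithmic lower bounds by change of measure go back to Lai and Robbins [2], and to Graves and Lai [3] for structured problems. Lattimore and Munos [4] obtain bounded regret when samples of the optimal action suffice to confirm its optimality. Jun and Zhang [5] find an unavoidable additive $\ln\ln T$ term, the cost of deciding how to explore. Our treatment of the horizon $T$ iterates this kind of reasoning.

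### C. Bandits in matching problems

A maximum-weight assignment is an SMC, so logarithmic-regret algorithms such as [6] spend $O(\log T)$ slots outside the stable set. Lin [7] proves logarithmic upper and lower bounds for learning the unique core allocation of a housing market.

For two-sided markets, unstable rounds are bounded in [8]. The closest work is that of Basu [9], who proves logarithmic upper and lower bounds on their number. He certifies matchings from partial preferences using super-stability [10], and our certificates are a one-sided analogue. We know of no earlier sub-logarithmic guarantee for typical networks.

### D. Random assignment problems

Pittel [11] studies exchange-stable matchings under random preferences. Ashlagi, Kanoria and Leshno [12] show that a small imbalance changes the stable matchings of a random two-sided market drastically. We need a different kind of information: which user–channel pairs the stable configurations cover, and which configurations those pairs can certify.

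### E. Our contribution

Write $L_0(x)=x$ and $L_{j+1}(x)=\ln L_j(x)$. The results are:

- **Sharp thresholds**, the main result. In almost every network with $K-N$ between $e^{-1}L_d(N)$ and $e^{-1}L_{d-1}(N)$, up to factors $1\pm\varepsilon$, the optimal number of unstable slots has order $L_d(T)$. At full load it is below every fixed iterated logarithm.
- A distributed algorithm that attains these rates without knowing $N$, $T$ or the reward gaps.
- A matching lower bound, valid also for a central controller.

Section II defines the model and a combinatorial parameter, the depth. Sections III and IV give the algorithm and relate depth to learning. Section V finds the depth of a random network, and Section VI discusses limitations. The lemmas are proved in the Appendix.

## II. Model and Formulation

### A. System and users

There are $N\ge2$ users and $K=N+m$ channels, with $m\ge0$. In each slot a user transmits in one channel or stays silent. If user $n$ is alone in channel $k$, she receives an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_{n,k}$. Colliding users receive nothing. Each user's means are distinct, and $\Delta$ is the smallest difference between two means of one user. A user's best channel is her *favourite*.

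As in [1], users know $K$, share a clock and sense which channels are busy. They begin on distinct channels, as they do after the start-up phase of [1].

### B. Performance measure

A *configuration* is an injective map $\sigma$ from users to channels. We identify it with its set of pairs $(n,\sigma(n))$.

**Definition 1.** A configuration is an SMC if no two users each prefer the other's channel, and no user prefers a vacant channel to her own.

The definition in [1] displays only the first condition, but its algorithm and its bound on the potential of an SMC use the second. Without the second condition, users could confine themselves to $N$ channels, and our results for $m=0$ would apply.

A slot is *unstable* if its transmissions do not form an SMC. This includes every slot with a collision or a silent user. Let $U_T(\mu)$ be the expected number of unstable slots among the first $T$.

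### C. Certificates and depth

Let $E$ be a set of user–channel pairs. In a configuration $\sigma$, user $n$ *rejects* channel $k$ within $E$ if $(n,k)\in E$ and $\mu_{n,k}<\mu_{n,\sigma(n)}$.

**Definition 2.** The set $E$ *certifies* $\sigma$ if $\sigma\subseteq E$ and, within $E$:

- every user rejects every vacant channel;
- of any two users, at least one rejects the other's channel.

Let $E_0$ contain all pairs. For $j\ge1$, let $\mathcal S_j$ be the set of configurations certified by $E_{j-1}$, and let $E_j$ be their union. The *depth* is
$$D(\mu)=\sup\{j:\mathcal S_j\ne\emptyset\}.$$

Thus $\mathcal S_1$ is the set of SMCs. It is nonempty, since users can pick their best remaining channels in turn. The set $\mathcal S_2$ contains the SMCs that can be verified from samples taken in SMCs.

Certification is monotone in $E$, so both sequences decrease. Either $D(\mu)<NK$, or they stabilize at nonempty sets $\mathcal S_\infty$ and $E_\infty$. All these objects depend only on the users' rankings.

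**Table I.** A network of depth two.

| Rank | User 1 | User 2 | User 3 |
|---|---|---|---|
| best | 1 | 1 | 2 |
| middle | 2 | 3 | 1 |
| worst | 3 | 2 | 3 |

In Table I the SMCs, written as $(\sigma(1),\sigma(2),\sigma(3))$, are $(1,3,2)$, $(2,1,3)$ and $(3,1,2)$. They cover all pairs except $(2,2)$ and $(3,1)$. The covered pairs certify only $(1,3,2)$, which does not certify itself.

### D. Goal

A policy that always plays one configuration is perfect on some networks, so optimality must involve alternatives to $\mu$. A *perturbation* of $\mu$ is a network that differs from it in at most two means, by arbitrary amounts. We seek the best order of $U_T$ that one policy can attain on $\mu$ and on each of its perturbations. The network is fixed as $T\to\infty$.

## III. LSM-MAB Algorithm

The Layered Stable Marriage algorithm (LSM-MAB) uses the samples from $\mathcal S_{j-1}$ to decide how long it can safely stay in $\mathcal S_j$.

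### A. Algorithm outline

The algorithm runs in rounds $r=1,2,\dots$, each with fresh samples. A *pass* over a set of pairs collects one sample of each pair.

Given announced rankings $P$ and sample means $\hat\mu$ on a set $E$, the *margin* of user $n$ is
$$\gamma_n=\min\,(\hat\mu_{n,k}-\hat\mu_{n,k'})_+ .$$
The minimum is over $(n,k),(n,k')\in E$ such that she ranks $k$ above $k'$ in $P$. An empty minimum equals 1.

Round $r$ proceeds as follows.

1. **Stage 0.** Make $s_0=2^r$ passes over $E_0$. Each user announces her empirical ranking, breaking ties by index. From the resulting profile $P$, all users compute $\mathcal S_j(P)$, $E_j(P)$ and $D(P)$.

2. **If $D(P)<\infty$,** run stages $j=1,\dots,D(P)$. Stage $j$ makes
$$s_j=\min_n\left\lceil\exp\left(s_{j-1}\gamma_n^2/2\right)\right\rceil \tag{1}$$
passes over $E_j(P)$, using configurations in $\mathcal S_j(P)$. The margins come from the samples of stage $j-1$.

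3. **If $D(P)=\infty$,** make passes over $E_\infty(P)$ using $\mathcal S_\infty(P)$. End the round after the first pass $s\ge2^r$ at which some margin, computed from these $s$ passes, is zero.

### B. Coordination protocol

Sensing in the first slot reveals $N$. It also gives each user an index, the position of her channel among the busy ones.

A pass in stage 0 consists of the $K$ cyclic shifts of a configuration. Users announce their rankings in parallel over $K\lceil\log_2K\rceil$ slots, with user $n$ encoding bits by transmission or silence in channel $n$. Such implicit communication is standard; see [1], [13].

A pass in a later stage has one slot for each pair to be sampled. That slot uses the lexicographically first permitted configuration containing the pair. A final check slot repeats the last configuration, and any user can end the stage by staying silent in it. This implements both stopping rules at the cost of one silent slot per stage. Each pass has at most $NK+1$ slots.

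## IV. Analysis of LSM-MAB

The two theorems of this section hold for any network. Their constants may depend on $\mu$.

**Theorem 1.** If $D(\mu)=d<\infty$, then LSM-MAB satisfies
$$U_T(\mu)\le \frac{64K}{\Delta^2}L_d(T)+O(L_{d+1}(T)).$$
If $D(\mu)=\infty$, then $U_T(\mu)$ is bounded.

**Theorem 2.** Let the rewards be Bernoulli with means in $(0,1)$, and let $D(\mu)=d<\infty$. There are $c>0$ and a finite set $\mathcal N$ of perturbations such that, for all large $T$, every centralized policy satisfies
$$U_T(\mu)\ge cL_d(T)\qquad\text{or}\qquad \max_{\nu\in\mathcal N}U_T(\nu)\ge L_{d-1}(T)^{1/2}.$$

The upper bound rests on the fact that wrong announcements are cheap.

**Lemma 1.** Conditionally on the history before it starts, round $r$ contains at most $K2^r+C$ unstable slots in expectation, where $C$ does not depend on $r$.

### A. Proof of Theorem 1

Let $d<\infty$ and $\kappa=\Delta^2/16$. Let $r^*$ be the least $r$ with $\kappa2^r\ge\max\{L_d(T),\ln(1/\kappa)\}$.

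Call a round $r\ge r^*$ *accurate* if all sample means at the ends of stages $0,\dots,d-1$ are within $\Delta/4$ of the truth. In such a round $P$ is correct and all margins are at least $\Delta/2$. By (1) and induction,
$$\kappa s_j\ge\kappa e^{2\kappa s_{j-1}}\ge e^{\kappa s_{j-1}}.$$
Hence the $s_j$ increase and $s_d\ge T$.

Applying Hoeffding's inequality stage by stage, the round is inaccurate with probability at most $2dNK\exp(-2\kappa2^r)$. This also bounds the probability that round $r+1$ starts by time $T$. By Lemma 1, the rounds after $r^*$ contribute $O(1)$ to $U_T$. The others contribute at most $2K2^{r^*}+Cr^*$, and $2^{r^*}\le2L_d(T)/\kappa$ for large $T$.

If $D(\mu)=\infty$, round $r$ can end only if two sample means of some user are tied or wrongly ordered, either in stage 0 or after some pass $s\ge2^r$. This has probability $O(\exp(-2^r\Delta^2))$. Lemma 1 then gives a convergent sum. ∎

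### B. Proof of Theorem 2

There are $J=(K+1)^N$ joint actions. The *level* of an action is the largest $h$ for which it lies in $\mathcal S_h$, or 0 if it is not an SMC.

*1) The perturbations.* Let $\sigma$ have level $h\ge1$. It is contained in $E_h$ but not certified by it. So, within $E_h$, a user fails to reject a vacant channel, or two users fail to reject each other's channels.

Among the one or two pairs involved, raise those outside $E_h$ to the top of their users' rankings, keeping the means below 1. In the resulting network $\nu_\sigma$, the configuration $\sigma$ is unstable. Only actions of level below $h$ sample a raised pair.

Let $\mathcal N$ consist of the networks $\nu_\sigma$. Choose $\lambda>0$ so that, for every $\sigma$, each sample of a raised pair has likelihood ratio at least $e^{-\lambda}$ under $\nu_\sigma$ relative to $\mu$.

*2) Descent through the levels.* Assume that the second alternative of the theorem fails. For $j=0,1,\dots$ we find an action $\sigma_j$ of level at most $d-j$ that is played at least $c_jL_j(T)$ times with $\mu$-probability at least $c_j$. The constants $c_j>0$ depend only on $\mu$. For $j=0$, pigeonholing gives $c_0=1/J$.

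If $\sigma_j$ has level 0, then $U_T(\mu)\ge c_j^2L_j(T)\ge c_j^2L_d(T)$, and we are done.

Otherwise $j\le d-1$. Let $S$ count the samples, up to time $T$, of the pairs raised in $\nu=\nu_{\sigma_j}$. Consider the event that $\sigma_j$ is played at least $c_jL_j(T)$ times and $S\le L_{j+1}(T)/(4\lambda)$. On this event the likelihood ratio is at least $L_j(T)^{-1/4}$. If the event had $\mu$-probability at least $c_j/2$, we would get
$$U_T(\nu)\ge\tfrac12c_j^2L_j(T)^{3/4}\ge L_{d-1}(T)^{1/2},$$
contrary to assumption.

Hence $S>L_{j+1}(T)/(4\lambda)$ with probability at least $c_j/2$. A slot adds at most 2 to $S$. So some action of lower level is played at least $L_{j+1}(T)/(8\lambda J)$ times with probability at least $c_j/(2J)$. Take it as $\sigma_{j+1}$. Level 0 is reached by $j=d$. ∎

## V. Analysis of Random Networks

We now let the means be independent and uniform on $[0,1]$, and let $N\to\infty$ with $m=m(N)$. We write w.h.p. for probability $1-o(1)$, and w.o.p. (with overwhelming probability) for $1-N^{-\omega(1)}$. Let $\log^*N$ be the least $j$ with $L_j(N)\le1$.

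**Theorem 3.** Fix $\varepsilon\in(0,1)$, and let $d=d(N)\ge1$ satisfy $L_d(N)\to\infty$.

- **(a)** If $m\ge(1+\varepsilon)e^{-1}L_d(N)$, then w.h.p. $D(\mu)\le d$.
- **(b)** If $m\le(1-\varepsilon)e^{-1}L_d(N)$, then w.h.p. $\mu$ and all its perturbations have depth at least $d+1$.
- **(c)** If $m\ge1$, then w.h.p. $D(\mu)\le\log^*N+1$.

Combining the three theorems answers our question.

**Corollary 1.** Fix $d\ge1$ and let the rewards be Bernoulli. Suppose that
$$(1+\varepsilon)e^{-1}L_d(N)\le K-N\le(1-\varepsilon)e^{-1}L_{d-1}(N),$$
with no upper restriction when $d=1$. Then w.h.p. the following hold.

- LSM-MAB has $U_T=O(L_d(T))$ on $\mu$ and on each perturbation.
- Every policy with this property has $U_T(\mu)=\Omega(L_d(T))$.

For bounded $m$, including $m=0$, part (b) applies to every fixed $d$. For fixed $m\ge1$, parts (b) and (c) show that $D(\mu)-\log^*N$ is bounded in probability.

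### A. Vacant channels

To certify a vacancy, every user must have tried the vacant channel. While she tries it, $m$ channels that she likes even less must be vacant. This suggests a peeling process with a parameter $q\ge1$:
$$V_0=\{c: c\text{ is nobody's favourite}\},$$
$$V_{j+1}=\{c\in V_j:\text{every user prefers }c\text{ to at least }q\text{ channels of }V_j\}.$$
Put $y_j=N/|V_j|$, with $y_j=\infty$ if $V_j$ is empty.

**Lemma 2.** If $q=m\ge1$, the vacant channels of every configuration in $\mathcal S_{j+1}$ lie in $V_j$. In particular, $|V_j|<m$ implies $D(\mu)\le j$.

We expose the process in steps. First reveal each user's favourite and its mean $u_n$. Then, for $j=0,1,\dots$, reveal her $q$ worst channels in $V_j$ and their means. Let $\theta_{n,j+1}$ be the largest of these means, and let $\theta_{n,0}=0$.

**Lemma 3.** Condition on the information revealed when $V_j$ is determined. The means $\mu_{n,c}$ with $c\in V_j$ are independent and uniform on $(\theta_{n,j},u_n)$. If $v=|V_j|\ge q$, then $|V_{j+1}|$ has mean $v(1-q/v)^N$ and obeys the Chernoff bounds. Moreover, if $m=o(N)$, then w.o.p. $y_0=e+o(1)$.

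The last statement is the source of the constant $e^{-1}$ in the thresholds.

### B. Proof of Theorem 3(a) and (c)

Take $q=m$. If $m>N$, then $|V_1|\le N<m$. If $\ln^2N\le m\le N$, then $\mathbb E|V_1|\le2Ne^{-m/2}\to0$. In both cases the depth is w.h.p. 1. So assume $m<\ln^2N$ and $y_0=e+o(1)$. By Lemma 3, conditionally on the past,
$$\mathbb E|V_{j+1}|\le (N/y_j)e^{-my_j}. \tag{2}$$

In (a) we have $m\to\infty$. By (2) and Markov's inequality,
$$y_{j+1}\ge\exp((1-\varepsilon/4)my_j)$$
except with conditional probability $\exp(-\varepsilon my_j/4)$. While these inequalities hold, $y_j\ge j+1$, so the failure probabilities sum to $o(1)$.

They give $y_1\ge\exp((1+\varepsilon/2)L_d(N))\ge2L_{d-1}(N)$, and inductively $y_j\ge2L_{d-j}(N)$. Thus $y_d\ge2N$, which means that $V_d$ is empty.

For (c), (2) and the Chernoff bound give $|V_{j+1}|\le\max\{Ne^{-y_j},\ln^2N\}$ w.o.p. After $\log^*N$ steps, at most $\ln^2N$ channels remain. By (2), w.h.p. none survives the next step. Lemma 2 completes both proofs. ∎

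### C. The graph of extreme preferences

For (b) we show that vacancies are the only obstruction. Assume its hypothesis, and run the peeling process with the larger parameter
$$q=\lceil(1-\varepsilon/2)e^{-1}L_d(N)\rceil .$$
Put
$$g=\lceil\sqrt q\,\rceil,\quad \ell=\ln N,\quad R_0=\ell^4,\quad R_j=R_{j-1}^3,\quad \eta_j=R_j/N.$$
Then $g\to\infty$, and $q\ge m+3(g+1)$ for large $N$. Since $d\le\log^*N$, we also have $R_d=N^{o(1)}$.

Define bipartite graphs on users and channels by
$$G=\{(n,c):\mu_{n,c}\ge1-\eta_0\},\qquad H_j=G\cup\{(n,c):\mu_{n,c}\le\eta_j\},\qquad H=H_d.$$
For $1\le j\le d$, define a set of good channels and a band of bad channels for each user:
$$A_j(n)=\{c:\mu_{n,c}\ge1-R_{j-1}^{-3/2}\},\qquad B_j(n)=\{c:\eta_{j-1}<\mu_{n,c}\le\eta_j\}.$$
The *cycle rank* of a graph is the number of edges outside a maximal spanning forest.

**Lemma 4.** The following hold w.o.p.

- **(P1)** Every vertex has degree at least $0.9R_0$ in $G$, and at most $3R_j$ in $H_j$ for $0\le j\le d$.
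- **(P2)** For any two vertices, the vertices within $H$-distance 5 of either induce a subgraph of cycle rank at most $g$. Only $N^{o(1)}$ channels lie on 4-cycles of $H$.
- **(P3)** For $1\le s\le\lceil N/2\rceil$, any $s$ users and $s$ channels span fewer than $2sR_0/3$ edges of $G$.
- **(P4)** For $1\le j\le d$ and users $a\ne b$, we have $\frac12R_{j-1}^{3/2}\le|A_j(a)\cap B_j(b)|\le2R_{j-1}^{3/2}$. At most $\ell^2$ of the $G$-neighbours of $b$ lie in $A_j(a)$.
- **(P5)** We have $|V_d|\ge N^{\varepsilon/4}$. For $1\le j\le d$ and every user $n$, her $q$ worst channels in $V_{j-1}$ have means at most $\eta_0$, and $|B_j(n)\cap V_{j-1}|\ge R_j/(2\ell)$.

Given a user $i$ and a channel $k$, call an $H$-neighbour $c\ne k$ of $i$ *isolated* if:

- it lies on no 4-cycle of $H$;
- in $H-i$, its distance from $k$ and from every other $H$-neighbour of $i$ exceeds 4.

**Lemma 5.** Properties (P1)–(P3) imply the following for large $N$.

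1. At most $2g$ edges at any vertex lie on 4-cycles of $H$.
2. For any $i$ and $k$, at most $3(g+1)$ of the $H$-neighbours $c\neq k$ of $i$ are not isolated.
3. Suppose that $X$ lies in the union of two balls of radius 4 in $H$ and induces at most two components. Then any vertex outside $X$ has at most $g+2$ neighbours in $X$.
4. Delete vertices and edges from $G$ so that equally many users and channels remain, and each remaining vertex loses at most $\ell^3$ edges. The remaining graph has a perfect matching.

### D. Proof of Theorem 3(b)

Assume (P1)–(P5). Let $W_j$ consist of the channels in $V_j$ that lie on no 4-cycle of $H$, and set
$$F_j=\{(n,c):\mu_{n,c}>\eta_j\ \text{ or }\ c\in W_j\}.$$
These sets decrease with $j$.

We show that, for $1\le j\le d$, every pair $(i,k)\in F_j$ belongs to a configuration $\sigma$ certified by $F_{j-1}$. By induction this gives $F_j\subseteq E_j$. Fix such a pair, put $R=R_{j-1}$, and set $\sigma(i)=k$.

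*1) Choosing the vacant set $Z$.* There are two cases.

**Case 1: $k\in W_j$.** User $i$ prefers $k$ to her $q$ worst channels in $V_{j-1}$. By (P5), these are $H$-neighbours of $i$. By Lemma 5(2), at least $m$ of them are isolated. Let $Z$ consist of $m$ such channels, and put $Z^+=Z\cup\{k\}$.

**Case 2: $k\notin W_j$,** so that $\mu_{i,k}>\eta_j$. Call the $H_{j-1}$-neighbours of $k$ other than $i$ *claimants*. There are at most $3R$ of them. They may be unable to reject $k$, so we place them on channels that $i$ rejects.

First choose $Z$ to be $m$ isolated channels in $B_j(i)\cap V_{j-1}$ that lie outside $A_j(a)$ for every claimant $a$. By (P4), (P5) and $R\ge\ell^4$, the number of candidates is at least
$$R^3/(2\ell)-6R^{5/2}-3(g+1)\ge m.$$
Put $Z^+=Z$.

Then let the claimants, in turn, each take their best untaken isolated channel in $B_j(i)\setminus Z$. Claimant $a$ obtains a channel in $A_j(a)$, by (P4) and the inequality $R^{3/2}/2>3R+3(g+1)$.

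In both cases $Z^+\subseteq W_{j-1}$. Case 1 has no claimants.

*2) Protecting $Z^+$.* Call a user other than $i$ a *fan* if she has a $G$-edge to $Z^+$. Give every fan her favourite. This is a $G$-neighbour of hers, and it is outside $Z^+$ because $Z^+\subseteq V_0$. We claim that
$$\text{no fan is }H\text{-adjacent to the favourite of another fan.} \tag{3}$$
Otherwise $H-i$ contains a walk $z,f,c,f',z'$, with $z,z'\in Z^+$, distinct fans $f,f'$, and $c\notin Z^+$. If $z=z'$, this is a 4-cycle through a channel of $W_{j-1}$. If $z\ne z'$, it contradicts the isolation of the channels in $Z$.

By (3), the fans' favourites are distinct. In Case 2, isolation also shows that no fan is $H$-adjacent to $k$ or to a claimant's channel. So no fan is a claimant, and no channel has been assigned twice.

*3) Placing the other users.* Let $X$ consist of $Z$ and all users and channels assigned so far. Each vertex of $X$ is joined to $i$ or $k$ by an $H$-path of length at most 3 inside $X$. Delete from $G$:

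- the vertices of $X$;
- all edges lying on 4-cycles of $H$;
- every edge $(b,c)$ such that, for some claimant $a$, user $b$ is $H$-adjacent to $\sigma(a)$ and $c\in A_j(a)$.

By Lemma 5(1) and (3), the first two deletions cost each remaining vertex at most $3g+2$ edges.

Consider the third deletion. By isolation, a remaining user is adjacent to at most one claimant's channel, so by (P4) she loses at most $\ell^2$ edges. A remaining channel loses at most one edge. Indeed, two lost edges would give a 4-cycle through a claimant's channel, or a path of length 4 in $H-i$ between two such channels.

Since $|Z|=m$, equally many users and channels remain. Lemma 5(4) supplies a perfect matching, which completes $\sigma$.

*4) Checking the certificate.* Rejection below is within $F_{j-1}$. We have $\sigma\subseteq F_{j-1}$, because $(i,k)\in F_j$ and all other assigned means exceed $1/2$.

Call the fans and the users matched in step 3 *regular*. A regular user holds a $G$-edge. She therefore rejects every channel that is not $H_{j-1}$-adjacent to her.

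- **Channels in $Z^+$.** All their pairs belong to $F_{j-1}$. Fans reject them because fans hold their favourites. Other regular users reject them because they have no $G$-edge to $Z^+$. User $i$ and the claimants reject the channels of $Z$ by the choice of $Z$.

- **Two regular users.** If neither rejects the other's channel, their two assigned edges lie on a 4-cycle of $H$. By step 3 both users are fans, contradicting (3).

- **User $i$ and a regular user.** The regular user rejects $k$. In Case 1 this is because $k\in Z^+$, and in Case 2 because she is not a claimant.

- **User $i$ and a claimant.** User $i$ rejects the claimant's channel, which lies in $B_j(i)$.

- **Two claimants.** The earlier one prefers her own channel to the later one's. She is not $H$-adjacent to the latter channel, since that would put it at distance 2 from $k$ in $H-i$. The pair is therefore in $F_{j-1}$, and she rejects the channel.

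- **A claimant $a$ and a regular user $b$.** If $b$ is not $H$-adjacent to $\sigma(a)$, she rejects it. Otherwise $b$ is not a fan, and step 3 gives $\sigma(b)\notin A_j(a)$, so $a$ prefers her own channel. Also, $a$ is not $H$-adjacent to $\sigma(b)$, since the path $\sigma(a),b,\sigma(b),a,k$ would violate isolation. Hence $a$ rejects $\sigma(b)$.

Thus $F_{j-1}$ certifies $\sigma$, and the induction yields $F_d\subseteq E_d$.

*5) The last layer.* By (P2) and (P5), $|W_d|\ge N^{\varepsilon/4}-N^{o(1)}$. Balls of radius 4 in $H$ have $N^{o(1)}$ vertices. So we can greedily choose a set $Z\subseteq W_d$ of $m$ channels at pairwise distance greater than 4.

Repeat steps 2 and 3 with $Z^+=Z$, no distinguished pair and no claimants. Statement (3) holds as before. The set $X$ is now a union of $m$ connected sets of radius at most 2. By Lemma 5, each remaining vertex loses at most $m(g+2)+2g\le\ell^3$ edges, and the matching exists.

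All users are regular. The first two checks of step 4, with $d$ in place of $j-1$, show that $F_d$ certifies the configuration. Hence $D(\mu)\ge d+1$ w.o.p.

*6) Perturbations.* The ranking profile of $\mu$ is uniform, and we have shown that only a fraction $N^{-\omega(1)}$ of profiles have depth at most $d$. Changing one mean moves one channel in one ranking. This relation between profiles is symmetric, and relates each profile to at most $NK^2$ profiles. So the probability that some perturbation has depth at most $d$ is at most $(NK^2)^2N^{-\omega(1)}=o(1)$. ∎

## VI. Discussion

In its dependence on $T$, stability is cheaper to learn in a crowded network. With few spare channels, stable configurations can place almost any user on almost any channel, so they supply almost all the samples needed. Spare channels let users avoid their worst channels, which then have to be sampled in unstable slots.

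The results concern long horizons. The lower-order terms in Theorem 1 depend on $N$, $K$ and $\Delta$, and may dominate at practical values of $T$. LSM-MAB computes the layers by enumeration, which can take exponential time. It also assumes that users follow a common schedule, including moves between SMCs that they would not individually choose.

Two cases remain open. We have not determined the behaviour inside the windows $K-N=(1+o(1))e^{-1}L_d(N)$. At $K=N$ we have shown that the depth tends to infinity, but not whether it is typically finite.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Stage 0 and the announcement take $K2^r+K\lceil\log_2K\rceil$ slots. There are at most $NK$ further stages, each with at most one silent slot. Call a stage *faulty* if it uses an unstable configuration. It suffices to bound the expected number of passes in faulty stages.

Suppose that $\mu_{n,k}<\mu_{n,k'}$, and let $Y=\hat\mu_{n,k}-\hat\mu_{n,k'}$ be computed from $s$ fresh samples of each pair. Hoeffding's inequality gives
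$$\mathbb P\{Y\ge x\}\le e^{-s(x+\Delta)^2}\qquad(x\ge0). \tag{4}$$
Consequently $\mathbb E\exp(sY_+^2/2)\le1+\int_1^\infty t^{-2}\,dt=2$.

If stage $j$ is faulty, then $P$ wrongly orders two pairs of one user in $E_{j-1}(P)$, since otherwise its certificates would be valid for $\mu$. By (1),
$$s_j\mathbf 1\{\text{stage }j\text{ is faulty}\}\le\sum\left(1+\exp(s_{j-1}Y_+^2/2)\right).$$
The sum is over all triples $(n,k,k')$ with $\mu_{n,k}<\mu_{n,k'}$ whose two pairs are sampled in stage $j-1$. These triples and $s_{j-1}$ are fixed before that stage starts. The expectation is therefore at most $3NK^2$.

If $D(P)=\infty$, the open-ended stage can be faulty only when $P$ is wrong. By (4), this has probability at most $NK^2e^{-2^r\Delta^2}$. A faulty stage samples two pairs that $P$ orders wrongly, so it survives check $s\ge2^r$ with probability at most $e^{-s\Delta^2}$. It thus makes at most $2^r+\Delta^{-2}$ passes in expectation. The product of this bound and the probability of a fault is bounded in $r$. ∎

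### B. Proof of Lemma 2

A vacant channel of an SMC is nobody's favourite, which settles $j=0$.

Assume the claim for $j$, and let $c$ be vacant in $\sigma\in\mathcal S_{j+2}$. Since $\sigma\in\mathcal S_{j+1}$, we have $c\in V_j$. For every user $n$, certification gives $(n,c)\in E_{j+1}$, so some $\tau\in\mathcal S_{j+1}$ places $n$ on $c$. The $m$ vacant channels of $\tau$ lie in $V_j$, and $n$ prefers $c$ to all of them. Hence $c\in V_{j+1}$. ∎

### C. Proof of Lemma 3

Given the position and value of a row's maximum, its other entries are independent and uniform below that value. Given the positions and values of the $q$ smallest among independent uniforms on an interval, the others are independent and uniform on the part of the interval above them. No entry in a column of $V_j$ has been revealed when $V_j$ is determined. The first claim follows by induction.

The users thus remove independent uniform $q$-subsets of $V_j$, which gives the stated mean. For concentration we use these facts about negative association [14], [15]:

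- the indicators of a uniform $q$-subset are negatively associated;
- the property is preserved by independent unions, and by taking nonincreasing functions of disjoint groups of variables;
- sums of negatively associated indicators obey the Chernoff bounds.

They apply to the indicators that a channel survives. They also apply to $|V_0|$, whose mean is $K(1-1/K)^N=(1+o(1))N/e$ when $m=o(N)$. ∎

### D. Proof of Lemma 4

**(P1) and (P4).** The degrees and the intersections $A_j(a)\cap B_j(b)$ are binomial with means at least $\ell^4$. The mean of the intersection is $(1+o(1))R_{j-1}^{3/2}$. Chernoff bounds give the stated estimates. The last count in (P4) is binomial with mean below 1, so it exceeds $\ell^2$ with probability $N^{-\omega(1)}$. There are only polynomially many events.

**(P3).** For fixed sets, the edge count has mean at most $(1/2+o(1))sR_0$. It reaches $2sR_0/3$ with probability $e^{-\Omega(sR_0)}$. Sum over $s$ and the at most $K^{2s}$ choices of sets.

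**(P2).** Explore to depth 5 from the two vertices by breadth-first search, testing only pairs that lead to undiscovered vertices. Unless (P1) fails, the resulting forest has $N^{o(1)}$ vertices. Given the exploration, each untested pair is independently an edge with probability at most $2\eta_d$. So more than $g$ additional edges occur with probability at most $(N^{-1+o(1)})^g=N^{-\omega(1)}$.

The expected number of 4-cycles is $\rho=N^{o(1)}$. The probability of $t$ vertex-disjoint 4-cycles is at most $\rho^t/t!$, which is at most $2^{-t}$ for $t=\lceil6\rho+\ell^2\rceil$. Every 4-cycle meets a maximal disjoint family. With (P1), this bounds the number of vertices on 4-cycles by $N^{o(1)}$.

**(P5).** We show that w.o.p.
$$y_j\le L_{d-j}(N)^{1-\varepsilon/4}\qquad(1\le j\le d). \tag{5}$$
Let $j<d$, and suppose that $y_0=e+o(1)$ and that (5) holds up to $j$. Then $y_j\le\ell$. By Lemma 3, $|V_{j+1}|$ has conditional mean $(1-o(1))N/(y_je^{qy_j})$. Moreover,
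$$3y_je^{qy_j}\le L_{d-j-1}(N)^{1-\varepsilon/4}. \tag{6}$$
For $j=0$, this follows from $qy_0=(1-\varepsilon/2+o(1))L_d(N)$. For $j\ge1$, put $x=L_{d-j}(N)$. Then $q\le\ln x$, and the logarithm of the left side is at most $\ln(3x)+x^{1-\varepsilon/4}\ln x=o(x)$.

By (6), the conditional mean is at least $N^{\varepsilon/4}$. The Chernoff bound gives $y_{j+1}\le3y_je^{qy_j}$ w.o.p., which proves (5). In particular, $|V_d|\ge N^{\varepsilon/4}$, and $|V_j|\ge N/\ell$ for $j<d$.

W.o.p. every $u_n$ exceeds $1/2$. For $j<d$, count the channels of $V_j$ whose mean for user $n$ is within $\ell^3/N$ of $\theta_{n,j}$. By Lemma 3, this count is binomial with mean at least $\ell^2$, so w.o.p. it exceeds $q$. Inductively,
$$\theta_{n,j+1}\le(j+1)\ell^3/N\le\eta_0.$$
Finally, $|B_{j+1}(n)\cap V_j|$ is conditionally binomial with mean at least
$$|V_j|(\eta_{j+1}-\eta_j)\ge(1-o(1))R_{j+1}/\ell.$$
Another Chernoff bound completes (P5). ∎

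### E. Proof of Lemma 5

1. Every edge on a cycle lies on a fundamental cycle of a fixed spanning forest. Each fundamental cycle has at most two edges at a given vertex. Apply (P2).

2. Take the subgraph in (P2) for $i$ and $k$, and add the edge $ik$ if it is missing. The cycle rank is at most $g+1$. If $c$ violates the distance condition, then $ic$ lies on a cycle, and there are at most $2(g+1)$ such edges. The other edges at $i$ are bridges and cut off disjoint subgraphs. At most $g+1$ of these subgraphs contain a cycle.

3. Adding to $X$ a vertex with $t$ neighbours in $X$ creates at least $t-2$ independent cycles. Apply (P2).

4. This is the standard local resilience argument; compare [16]. All remaining degrees are at least $2R_0/3$. If there is no perfect matching, Hall's theorem gives a set on one side with fewer neighbours than elements. Take a minimal such set and, if necessary, pass to the complement of its neighbourhood. We obtain a set of $s\le\lceil N/2\rceil$ vertices on one side that sends at least $2sR_0/3$ edges into fewer than $s$ vertices. This contradicts (P3). ∎
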